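# Near optimal spectral sparsification by exactly mergeable sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The priority sample of a union is determined by the priority samples of the parts, even if the parts overlap. Szegedy [Sz] proved that for subset sums this costs only one sample more than the best off-line procedure. We ask what the same property costs when the items are the edges of a graph and the sample must preserve every cut and every Laplacian quadratic form within a factor $1\pm\varepsilon$.

Using a fully random hash function, we give a procedure with this merging property for weighted multigraphs on $n$ vertices. It stores $O(n\ln n\,(\varepsilon^{-2}+\ln\ln n))$ edges in expectation, and $(2+o(1))\,n\ln n/\varepsilon^2$ when $\varepsilon\le(\ln n)^{-4}$. The constant 2 is optimal: as $n\to\infty$ and $\varepsilon\to0$, every procedure that stores only input edges and has the merging property needs $(2-o(1))\,n\ln n/\varepsilon^2$ edges on some multigraph, even to estimate the degrees.

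## 1 Notations

Let $V$ be a set of $n\ge16$ vertices. A *record* $i$ consists of an identifier, a pair $g_i$ of distinct vertices and a weight $w_i>0$. An input is a finite set $A$ of records. A repeated record counts once, while different records on the same pair are parallel edges. Let $W_g$ be the total weight on the pair $g$.

For $g=uv$, oriented arbitrarily, put $\chi_g=\mathbf 1_u-\mathbf 1_v$ and $\nabla_gx=x_u-x_v$. The Laplacian and the effective resistances are
$$L=\sum_gW_g\chi_g\chi_g^T,\qquad R_g=\chi_g^TL^+\chi_g,$$
with $R_g=\infty$ between different components. On the component of $uv$, the potential $L^+\chi_{uv}$ is largest at $u$ and smallest at $v$. This gives the first of the following facts, for pairs $e,g$ of finite resistance. The second is Foster's theorem.
$$|\chi_e^TL^+\chi_g|\le R_g,\qquad \sum_{g:\,W_g>0}W_gR_g\le n-1.\tag{1}$$
A reweighted subgraph is an *$\varepsilon$-sparsifier* if its Laplacian $\hat L$ satisfies $(1-\varepsilon)L\preceq\hat L\preceq(1+\varepsilon)L$.

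We use the matrix Chernoff bound [Tr]. Let $X$ be a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $1/m$, with $EX=I$. For $0<\varepsilon\le1$,
$$P(\lambda_{\min}(X)<1-\varepsilon)\le ne^{-\varepsilon^2m/2},\qquad P(\lambda_{\max}(X)>1+\varepsilon)\le ne^{-\varepsilon^2m/(2+\varepsilon)}.\tag{2}$$
Deterministic summands may have any norm, since they can be cut into pieces. Poisson sums are covered by taking limits.

The letters $C,c$ denote positive absolute constants, and $a_+=\max\{a,0\}$.

## 2 The sampling procedure

Priority sampling [DLT] gives item $i$ the priority $q_i=w_i/\alpha_i$, with $\alpha_i$ uniform in $(0,1]$, and stores a fixed number of items of highest priority. If $\alpha_i$ is a hash value of the item, the stored set $S(A)$ satisfies
$$S(A)\subseteq A,\qquad S\big(S(A)\cup S(B)\big)=S(A\cup B)\quad\text{for all }A,B.\tag{3}$$
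We call a procedure *exactly mergeable* if (3) holds for almost every choice of its randomness. This is Plott's path independence [P]. The result then does not depend on the order of arrival, on repetitions, or on how the data were divided among machines.

For graphs we need a separate threshold for every pair of vertices. The thresholds must never fall when records are added, and must not change when unstored records are removed. Resistances computed from a sample do not have these properties in general, so we construct a substitute.

Fix a real $m>0$ and an integer $k\ge64\ln n\,\ln\ln n$. Put $\eta=4\sqrt{(\ln n)/k}\le1/2$. A fully random hash function assigns to each record $i$ a uniform $\alpha_i\in(0,1]$ and, independently, a Poisson process of rate $w_i$ on $(0,\infty)$. The points of this process are called *marks* on $g_i$. Thus the marks of $A$ on $g$ have rate $W_g$. For $x\in\mathbb R^V$ let
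$$\Phi(x)=\sum_g\ \sum_{\ell\text{ a mark on }g}\big(|\nabla_gx|-\ell\big)_+ .$$
For fixed $x$ we have $E\Phi(x)=x^TLx/2$.

**Definition 1.** *A witness of height $h$ for the pair $uv$ is a vector $x\in[0,h]^V$ with $x_u=h$, $x_v=0$ and $\Phi(x)\le kh/2$. It respects a function $\theta$ from pairs to $[0,\infty]$ if $|\nabla_gx|\le\theta(g)$ for all $g$. The function $\theta$ is admissible if every pair $g$ has, for every finite $h\le\theta(g)$, a witness of height $h$ that respects $\theta$. Let $\theta_A$ be the pointwise supremum of the admissible functions.*

Since $\Phi$ is convex and $\Phi(0)=0$, a witness can be scaled down to any smaller height. By compactness $\theta_A$ is itself admissible.

The procedure uses the thresholds
$$\tau_A(g)=\frac{(1-\eta)k}{m\,\theta_A(g)}.$$
A record $i\in A$ is *sampled* if $q_i\ge\tau_A(g_i)$. Its estimate is then $\hat w_i=\max\{w_i,\tau_A(g_i)\}$, and otherwise $\hat w_i=0$. A record is a *guard* if one of its marks is at most $\theta_A(g_i)$. The stored set $S(A)$ consists of the sampled records and the guards.

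**Theorem 1.** *The procedure is exactly mergeable. The estimates $\hat w_i$ are unbiased and pairwise uncorrelated. They can be computed from $S(A)$ and the hash function by solving $O(n^4)$ linear programs whose expected size is polynomial in $n$ and $k$.*

## 3 The threshold sampling

The off-line benchmark is threshold sampling with threshold $1/(mR_g)$ on the pair $g$. This is the independent version of the sampling of Spielman and Srivastava [SS]. It is also the threshold sampling of [Sz] applied to the numbers $w_iR_{g_i}$, so it minimizes $\sum_iR_{g_i}^2\,Var(\hat w_i)$ for its expected size. That size is $m(n-1)$ if the graph is connected and no record is heavier than its threshold.

Our procedure matches this benchmark record by record.

**Theorem 2.** *Let $A$ be any input chosen independently of the hash function, and let $k\ge64\ln n\,\ln\ln n$.*

1. *With probability at least $1-n^{-2}$ over the marks, $\tau_A(g)\le1/(mR_g)$ for all $g$. Given such marks, no record has larger variance than under threshold sampling.*
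2. *$E|S(A)|\le C(m+k)n$.*
3. *If $k\ge\ln^8n$, then $E|S(A)|\le\big(1+C(k^{-1}\ln^8n)^{1/5}\big)(m+k)n$.*

These bounds do not depend on the number of records or on the range of the weights.

**Theorem 3.** *For $0<\varepsilon\le1$, the parameters can be chosen so that for each fixed input the estimates form an $\varepsilon$-sparsifier with probability at least $1-3n^{-2}$, and*
$$E|S(A)|=O\big(n\ln n\,(\varepsilon^{-2}+\ln\ln n)\big).$$
*If $n\to\infty$ and $\varepsilon\le(\ln n)^{-4}$, they can be chosen so that the probability is $1-o(1)$ and*
$$E|S(A)|\le(2+o(1))\,n\ln n/\varepsilon^2 .$$

**Theorem 4.** *Let $n$ be large. Consider any exactly mergeable procedure, with estimates computed from $S(A)$ and the randomness. Suppose that on each unit-weight input, with probability at least $1/n$, it stores at most $s$ records and estimates all degrees within a factor $1\pm\varepsilon$.*

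1. *If $\varepsilon\le1/2$, then $s\ge c\,n\ln n/\varepsilon^2$. If $n\to\infty$ and $\varepsilon\to0$, then $s\ge(2-o(1))\,n\ln n/\varepsilon^2$.*
2. *If the hypothesis holds only for simple graphs, and $C\sqrt{(\ln n)/n}\le\varepsilon\le c$, then still $s\ge c\,n\ln n/\varepsilon^2$.*

By Markov's inequality, the same bounds hold for the worst-case expected size of a procedure that is correct with probability $1-o(1)$. So Theorem 3 has the optimal order for $\varepsilon\le(\ln\ln n)^{-1/2}$ and the optimal leading constant for $\varepsilon\le(\ln n)^{-4}$. In the latter range, preserving the whole Laplacian of a multigraph costs asymptotically no more than preserving its degrees.

Off line, $O(n/\varepsilon^2)$ edges suffice [BSS], so exact mergeability costs a logarithmic factor. One-pass resparsification stores $O(n\ln n/\varepsilon^2)$ edges [KL, KPPS], and [CWXZ] comes closer to the off-line size. These algorithms depend on the arrival order and treat a repeated record as a new edge. Linear sketches [KLMMS, LMW] do not depend on the order and allow deletions, but they have further polylogarithmic factors and count overlaps twice. We know of no earlier spectral sparsifier of nearly linear size that satisfies (3).

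Our marks can be viewed as random edge lengths. Such lengths were related to resistance in [LPP], and disjoint short paths under them were studied for complete graphs in [GMS]. Resistances are estimated from distances in random subgraphs in [KP].

Unlike priority sampling, our procedure has no fixed size. The space for the hash function is not counted, and we have not tried to make the running time small.

## 4 Properties of $\theta$

Definition 1 applies to any system of positive marks with finitely many in each bounded interval. Write $\theta$ for its largest admissible function.

**Lemma 1.**

1. *$\theta$ is positive. Adding marks does not increase it. Multiplying all marks by a constant multiplies $\theta$ by that constant.*
2. *Deleting any set of marks, each larger than the value of $\theta$ on its pair, leaves $\theta$ unchanged.*
3. *$\theta(g)$ is at most twice the $k$-th smallest mark on $g$, if there is one.*

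**Proof:** A constant function below all marks is admissible. The rest of part 1 follows from the definition.

For part 2, let $\theta'\ge\theta$ belong to the reduced system, and suppose $\theta'\ne\theta$. Put
$$h_0=\min\{\theta(g):\theta(g)<\theta'(g)\}.$$
Choose $\zeta>0$ such that every deleted mark on a pair $g$ exceeds $\theta(g)+\zeta$.

The function $\theta''=\min\{\theta',h_0+\zeta\}$ is admissible for the reduced system, because all differences of a witness are at most its height. By the choice of $h_0$ we have $\theta''\le\theta+\zeta$. Hence the deleted marks contribute nothing to $\Phi(x)$ when $x$ respects $\theta''$, and $\theta''$ is admissible for the full system. But $\theta''$ exceeds $\theta$ at a pair attaining $h_0$, a contradiction.

For part 3, if $k$ marks on $g$ are below $h/2$, then $|\nabla_gx|=h$ forces $\Phi(x)>kh/2$. ∎

**Proof of Theorem 1:** If $A\subseteq B$, then $\theta_B\le\theta_A$, so $S(B)\cap A\subseteq S(A)$. If moreover $S(B)\subseteq A$, Lemma 1 gives $\theta_A=\theta_B$, so $S(A)=S(B)$. For arbitrary $A,B$, the first fact gives
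$$S(A\cup B)\subseteq S(A)\cup S(B)\subseteq A\cup B,$$
and the second then gives (3). It also shows that $\theta_{S(A)}=\theta_A$.

Given the marks, the thresholds are fixed and finite. The $\hat w_i$ are then independent with means $w_i$. Hence they are unbiased and uncorrelated.

To compute $\theta$, first discard on each pair the marks above twice the $k$-th smallest. This is harmless by Lemma 1, and it leaves $2k$ marks in expectation on each pair that carries a record.

We now fix the values of $\theta$ in increasing order. Suppose that the smallest values have been fixed correctly. For each remaining pair $e$, let $h_e$ be the largest height, possibly infinite, of a witness satisfying $|\nabla_gx|\le\theta(g)$ on the fixed pairs. Finding $h_e$ is a linear program, and $\theta(e)\le h_e$.

Let $h=\min_eh_e$. This is at least every fixed value. So the function equal to $\theta$ on the fixed pairs and to $h$ elsewhere is admissible. Therefore $\theta\ge h$ on the remaining pairs, with equality at a minimizer, which we fix next. ∎

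## 5 The effective resistance as a lower bound

**Lemma 2.** *With probability at least $1-n^{-2}$ we have $\theta_A(g)\ge(1-\eta)kR_g$ for all $g$.*

**Proof:** We show that $(1-\eta)kR$ is admissible. For a pair joining different components, multiples of the indicator of one of them are witnesses of every height.

For $uv$ inside a component, let $x$ be $(1-\eta)kL^+\chi_{uv}$ on that component, shifted so that $x_v=0$, and let $x$ be zero elsewhere. Then $x\in[0,h]^V$ and $x_u=h$, where $h=(1-\eta)kR_{uv}$. By (1), $x$ respects $(1-\eta)kR$.

The variable $\Phi(x)/h$ is a Poisson sum of terms in $[0,1]$, with mean $x^TLx/(2h)=(1-\eta)k/2$. By Chernoff's bound it exceeds $k/2$ with probability at most $e^{-\eta^2k/4}=n^{-4}$. A union bound over the pairs finishes the proof. ∎

This proves part 1 of Theorem 2, since the conditional variance $w_i(\tau-w_i)_+$ increases with the threshold $\tau$.

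For the size bounds put
$$\Theta=\sum_{g:\,W_g>0}W_g\,E\theta_A(g).$$
The expected number of sampled records is at most $m\Theta/((1-\eta)k)$. By Mecke's formula for Poisson processes, the expected number of marks on $g$ that are at most $\theta_A(g)$ equals
$$W_g\int_0^\infty P\big(\ell\le\theta^{+\ell}(g)\big)\,d\ell,$$
where $\theta^{+\ell}$ is computed with an extra mark $\ell$ on $g$. Since $\theta^{+\ell}\le\theta_A$, there are at most $\Theta$ guards in expectation. Thus
$$E|S(A)|\le\Big(1+\frac m{(1-\eta)k}\Big)\Theta.\tag{4}$$

Lemma 2 cannot be reversed pair by pair. If $u$ and $v$ are joined by many very long disjoint paths, then $\theta_A(uv)$ is much larger than $kR_{uv}$. We shall show that such pairs contribute little to $\Theta$.

## 6 An expanding subgraph

For weights $\omega_g\ge0$, let $\omega(B)$ be the weight inside $B\subseteq V$, and let $\omega(B,B')$ be the weight between $B$ and $B'$. The next lemma uses the minimal dense subgraph argument of [KS]. Related expansion profiles appear in [AALO, To].

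**Lemma 3.** *If $\omega(V)>n$, there is a set $U$ of size $N\ge2$ with the following property. Define*
$$\mu(B)=|B|+\omega(B),\qquad \beta(\mu)=\frac1{12}\Big(\mu^{3/4}+\frac{\mu\ln(eN/\mu)}{\ln n}\Big).$$
*Every nonempty $B\subseteq U$ with $|B|\le N/2$ satisfies $\mu(B)\le N$ and $\omega(B,U\setminus B)\ge\beta(\mu(B))$.*

**Proof:** Let
$$\psi(s)=\frac{s-s^{3/4}}2+\frac{s\ln s}{2\ln n}.$$
Then $\psi(1)=0$ and $\psi(s)\le s$ on $[1,n]$. Take a minimal nonempty $U$ with $\omega(U)>\psi(|U|)$. For $s=|B|\le N/2$, minimality gives $\mu(B)\le2s$ and
$$\omega(B,U\setminus B)>\psi(N)-\psi(s)-\psi(N-s)\ge\frac{2-2^{3/4}}2s^{3/4}+\frac{s\ln(N/s)}{2\ln n}\ge\beta(2s).$$
Finally, $\beta$ is increasing on $[1,N]$. ∎

**Lemma 4.** *Let $U$ be as in Lemma 3. Put marks of rate $\omega_g$ on the pairs inside $U$, and fix $u,v\in U$ and $y\ge1$. With probability at least $1-2e^{-ky}$, every $x\in\mathbb R^U$ satisfies*
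$$x_u-x_v\le Cky+\Phi(x)/k .$$

**Proof:** We grow a set from $u$ in rounds, allowing arbitrary choices. We first bound all sequences of choices simultaneously, and then let $x$ make the choices.

*The rounds.* Let $K=768$ and $\delta(\mu)=K(1+k\mu^{-1/2})$. Start with $B_0=\{u\}$ and $r_0=0$. Round $j$ takes place if $|B_j|\le N/2$. Put
$$\mu_j=\mu(B_j),\quad\beta_j=\beta(\mu_j),\quad\delta_j=\delta(\mu_j),\quad r_{j+1}=r_j+\delta_j,\quad\kappa_j=\frac{\beta_j}{\omega(B_j,U\setminus B_j)}\le1 .$$
Note that $\delta_j\beta_j\ge64k$ and $\beta_j\le\mu_j$.

For $a\in B_j$ let $r(a)=r_i$, where $i$ is the first index with $a\in B_i$. On each pair $az$ with $a\in B_j$ and $z\in U\setminus B_j$, inspect the marks in
$$\big(r_j-r(a),\ r_j-r(a)+\kappa_j\delta_j\big].$$
Let $Y_z$ be the number of marks found on pairs leading to $z$. Form $B_{j+1}$ by adding to $B_j$ any subset of $\{z:Y_z>0\}$. A *run* is a finite sequence of such rounds.

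Along one run the inspected intervals on each pair are disjoint. So, given the earlier rounds, the $Y_z$ are independent Poisson variables with means $\delta_jb_z$, where $b_z=\kappa_j\omega(B_j,\{z\})$ and $\sum_zb_z=\beta_j$. Define
$$X_j=\min\Big\{\delta_j\beta_j,\ \sum_z\min\{Y_z,1+\delta_jb_z\}\Big\},\qquad H_j=|\{z:Y_z>0\}|.$$

*A bound for all runs.* A Poisson variable $Y$ of mean $a$ satisfies
$$Ee^{-\min\{Y,1+a\}}\le e^{-a/7}.$$
For $a\le4$, bound the left side by $1-(1-e^{-1})(1-e^{-a})$. For $a\ge4$, bound it by $e^{-(1-1/e)a}+e^{-1-a}$.

Also $2e^{-2t}\le e^{-t}$ for $t\ge1$, and $E2^{H_j}\le e^{\delta_j\beta_j}$. Treating the two terms of the minimum in $X_j$ separately, we get, given the earlier rounds,
$$E\big[2^{H_j}e^{\delta_j\beta_j/8-2X_j}\big]\le e^{\delta_j\beta_j/8}\big(e^{-\delta_j\beta_j}+e^{-\delta_j\beta_j/7}\big)\le\tfrac12 .$$

A sum over all runs of $J$ rounds is an expectation over one run with uniformly chosen subsets, weighted by $\prod_j2^{H_j}$. Hence the sum of $\exp\sum_{j<J}(\delta_j\beta_j/8-2X_j)$ over these runs has expectation at most $2^{-J}$. Sum over $J\ge1$ and apply Markov's inequality. With probability at least $1-e^{-ky}$, every run satisfies
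$$\sum_{j<J}(\delta_j\beta_j/8-2X_j)\le ky .$$
This applies to every prefix of a run. The numbers $1/\beta_j$ are nonincreasing and at most 12, so summation by parts gives
$$r_J\le96ky+16\sum_{j<J}X_j/\beta_j.\tag{5}$$

*The run chosen by $x$.* In round $j$, accept a vertex $z$ with $Y_z>0$ exactly when $x_u-x_z\le2r_{j+1}$. Then every member $a$ satisfies $x_u-x_a\le2r(a)$.

Suppose a mark $\ell$ is found on $az$ in round $j$ and $z$ is rejected. Then $\ell\le r_{j+1}-r(a)$ and $x_a-x_z>2(r_{j+1}-r(a))$. So this mark contributes at least $\delta_j$ to $\Phi(x)$. If $Q_j$ counts these marks, then $\sum_j\delta_jQ_j\le\Phi(x)$.

An accepted vertex $z$ raises $\mu$ by at least $1+b_z$. Therefore
$$X_j\le Q_j+\delta_j\Delta_j,\qquad\text{where }\Delta_j=\min\{\beta_j,\mu_{j+1}-\mu_j\}.$$
The rejected marks contribute $\sum_jQ_j/\beta_j\le\Phi(x)/(64k)$ to the sum in (5).

For the accepted vertices, note that the intervals $(\mu_j,\mu_j+\Delta_j]$ are disjoint and $\Delta_j\le\mu_j$. So the rounds with $2^i\le\mu_j<2^{i+1}$ have $\sum\Delta_j\le3\cdot2^i$. Since $\delta/\beta$ is decreasing,
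$$\sum_j\frac{\delta_j\Delta_j}{\beta_j}\le36K\sum_{1\le2^i\le N}\Big(\frac{\ln n}{\ln(eN/2^i)}+k2^{-i/4}\Big)=O(\ln n\,\ln\ln n+k)=O(k).$$

Now (5) gives $2r_J\le Cky+\Phi(x)/(2k)$. As $\delta_j\ge K$, the run must end. Hence more than half of the vertices $z\in U$ satisfy
$$x_u-x_z\le Cky+\Phi(x)/(2k).$$
Apply the same argument to $v$ and $-x$. Some vertex satisfies both inequalities, and adding them proves the lemma. ∎

## 7 Summing over the pairs

In this section and in Section 9, we consider only pairs with $W_g>0$. Let $t_g$ be the least number such that
$$P\big(\theta_A(g)>yt_g\big)\le2e^{-ky}\qquad\text{for all }y\ge1.\tag{6}$$
It is positive by part 1 of Lemma 1. It is finite by part 3 and the exponential tail of the gamma distribution.

**Lemma 5.** $\sum_gW_gt_g\le Ckn$.

**Proof:** Suppose the sum exceeds $Dkn$, where $D$ is a large constant. Apply Lemma 3 to $\omega_g=W_gt_g/(Dk)$. Among the pairs of positive weight inside $U$, let $e$ have the largest $t_e$.

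Multiply all marks by $Dk/t_e$. The rate on a pair $g$ inside $U$ becomes $W_gt_e/(Dk)\ge\omega_g$, so we can thin the marks to those of Lemma 4. A witness for $e$ remains a witness after thinning and restriction to $U$. By Lemma 4, except with probability $2e^{-ky}$, its height $h$ satisfies $h\le Cky+h/2$.

In the original scale this says $\theta_A(e)\le(2C/D)\,yt_e$. For $D=4C$, inequality (6) therefore holds with $t_e/2$ in place of $t_e$, a contradiction. ∎

By (6), $E\theta_A(g)^2\le2t_g^2$. Thus $\Theta\le Ckn$, and (4) proves part 2 of Theorem 2.

## 8 Localization of electrical flows

The leading constant requires that electrical flows be short on average. Schild, Rao and Srivastava [SRS] proved this with a factor $O(\ln^2n)$. To our knowledge, the logarithmic bound and the entropy argument are due to Gurel-Gurevich, Nachmias and Sachdeva [GNS]. We need a version for two graphs, so we include the proof.

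**Lemma 6.** *Let $L'$ be the Laplacian of weights $c_g\ge0$, and suppose $L\preceq2L'$. For all nonnegative numbers $a_e,a'_g$,*
$$\sum_{e,g}W_ea_e\,c_ga'_g\,|\chi_e^TL'^+\chi_g|\le8\ln n\,\Big(\sum_eW_ea_e^2\Big)^{1/2}\Big(\sum_gc_ga_g'^2\Big)^{1/2}.$$

**Proof:** Normalize both sums on the right to 1. Define
$$\nu(z)=\frac1n+\sum_{e\ni z}W_ea_e^2+\sum_{g\ni z}c_ga_g'^2 ,$$
so that $\sum_z\nu(z)=5$. Let $D=\mathrm{diag}(\nu)$ and $K_t=e^{-tD^{-1}L'}D^{-1}$. The vector $p=p_t^z=K_t\mathbf 1_z$ is a probability density with respect to $\nu$.

The vectors $\chi_e,\chi_g$ that occur are orthogonal to the kernel of $L'$. Since $K_t$ is symmetric and $K_{2t}=K_tDK_t$,
$$\chi_e^TL'^+\chi_g=\int_0^\infty\chi_e^TK_t\chi_g\,dt=2\sum_z\nu(z)\int_0^\infty\nabla_ep_t^z\;\nabla_gp_t^z\,dt.\tag{7}$$

Put $I(p)=\sum_gc_g(\nabla_g\sqrt p)^2$. Write $|\nabla_{uv}p|=|\nabla_{uv}\sqrt p|\,(\sqrt{p_u}+\sqrt{p_v})$ and apply Cauchy–Schwarz. Using $\sum_u\nu(u)p_u=1$ and $L\preceq2L'$, we get
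$$\sum_eW_ea_e|\nabla_ep|\le\sqrt{4I(p)},\qquad\sum_gc_ga_g'|\nabla_gp|\le\sqrt{2I(p)}.$$

The entropy $\sum_u\nu(u)p_u\ln p_u$ starts at $\ln(1/\nu(z))$ and is always at least $-\ln5$. Its derivative in $t$ is
$$-\sum_gc_g\,\nabla_gp\;\nabla_g\ln p\le-4I(p).$$
Hence $\int_0^\infty I(p_t^z)\,dt\le\frac14\ln(5/\nu(z))$. By (7), the sum in the lemma is at most
$$\sqrt2\sum_z\nu(z)\ln\frac5{\nu(z)}\le5\sqrt2\ln n.\qquad∎$$

## 9 The leading constant

**Lemma 7.** *If $k\ge\ln^8n$, then $\Theta\le\big(1+C(k^{-1}\ln^8n)^{1/5}\big)kn$.*

**Proof:** For each pair we route $k$ units of flow over the marks, imitating the electrical flow. The shortest marks are reserved for correcting the error.

Replace $t_g$ by $\max\{t_g,kR_g\}$. Then (6) still holds, and by (1) and Lemma 5,
$$T:=\sum_gW_gt_g\le Ckn.$$
Put $\sigma=(k\ln^2n)^{-2/5}$ and $s_g=\sigma t_g$. Call a mark on $g$ *short* if it is at most $s_g$. Let $c_g$ be the number of short marks on $g$ divided by $s_g$, and let $L'$ be the Laplacian of these weights. We have $Ec_g=W_g$ and $R_g/s_g\le1/(\sigma k)$.

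Let $\mathcal E$ be the event that $L\preceq2L'$ and $\theta_A(g)\le t_g$ for all $g$. By (2) and (6),
$$P(\mathcal E^c)\le ne^{-\sigma k/8}+n^2e^{-k}=O(k^{-2}),$$
because $\sigma k\ge\sqrt k$ and $\ln n\le k^{1/8}$. By Cauchy–Schwarz, $\mathcal E^c$ contributes $O(T/k)=O(n)$ to $\Theta$.

*The flow.* Fix a pair $e$. Put
$$d_g=k\chi_g^TL^+\chi_e,\qquad\lambda_g=|d_g|+s_g.$$
Then $\sum_gW_gd_g\chi_g=k\chi_e$ and $\sum_gW_gd_g^2=k^2R_e$.

Call the marks in $(s_g,s_g+\lambda_g]$ *long*. They are independent of the short marks. Send $d_g/\lambda_g$ units over each long mark on $g$. Their total $F_g$ has mean $W_gd_g$ and variance $W_gd_g^2/\lambda_g$. The demand left over is
$$\xi=\sum_g(W_gd_g-F_g)\chi_g.$$
On $\mathcal E$ we meet it by sending $\chi_g^TL'^+\xi/s_g$ units over each short mark on $g$. If $f$ denotes the flow on a mark and $g$ its pair, then $\sum f\chi_g=k\chi_e$.

*Testing a witness.* Let $x$ be a witness for $e$ of height $\theta_A(e)$ that respects $\theta_A$. On $\mathcal E$ we have $|\nabla_gx|\le\min\{t_g,t_e\}$. So each mark $\ell$ on $g$ satisfies
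$$|f|\,|\nabla_gx|\le(|\nabla_gx|-\ell)_++|f|\min\{\ell,t_e\}+(|f|-1)_+t_g .$$
The left sides sum to at least $k\theta_A(e)$, while $\Phi(x)\le k\theta_A(e)/2$. Hence, on $\mathcal E$,
$$\frac k2\theta_A(e)\le\sum_{\rm long}|f|\min\{\ell,t_e\}+\sum_{\rm short}|f|\min\{\ell,t_e\}+\sum_{\rm short}(|f|-1)_+t_g.\tag{8}$$
We multiply by $W_e$, sum over $e$, and bound the expectation of each term on $\mathcal E$.

*The first term.* A long mark has the form $\ell=s_g+\rho\lambda_g$, with $\rho$ uniform in $(0,1]$. Thus
$$\min\{\ell,t_e\}\le\rho|d_g|+\sqrt{2\sigma t_gt_e}.$$
The expectation of the first term of (8) is therefore at most
$$\tfrac12k^2R_e+\sqrt{2\sigma t_e}\sum_gW_g|d_g|\sqrt{t_g}.$$
By (1), and by Lemma 6 with both graphs equal to the input, the total is at most
$$\tfrac12k^2n+C\sqrt\sigma\,kT\ln n.$$

*The second term.* Condition on short marks with $L\preceq2L'$, and define
$$z_g=\sum_{g'}c_{g'}\sqrt{t_{g'}}\,|\chi_{g'}^TL'^+\chi_g|.$$
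A short mark on $g'$ has $\min\{\ell,t_e\}\le\sqrt{\sigma t_{g'}t_e}$. So the second term of (8) is at most
$$\sqrt{\sigma t_e}\sum_g|W_gd_g-F_g|\,z_g.$$
Here $E|W_gd_g-F_g|\le2W_g|d_g|$. By Lemma 6 for the input graph, the conditional expectation of the total is at most
$$16\sqrt\sigma\,k\ln n\,\sqrt T\,\Big(\sum_gW_gz_g^2\Big)^{1/2}.$$
Lemma 6 for $L$ and $L'$, with $a=z$ and $a'=\sqrt t$, bounds the last factor by $8\ln n\,(\sum_gc_gt_g)^{1/2}$. Since $E\sum_gc_gt_g=T$, the total is at most $128\sqrt\sigma\,kT\ln^2n$.

*The third term.* As $(|f|-1)_+\le f^2/4$, this term is at most
$$\frac{\xi^TL'^+\xi}{4\sigma}\le\frac{\xi^TL^+\xi}{2\sigma}.$$
The $F_g$ are independent, so
$$E\,\xi^TL^+\xi=\sum_g\frac{W_gd_g^2}{\lambda_g}R_g\le\frac{kR_e}\sigma .$$
By (1), the total is at most $kn/(2\sigma^2)$.

Dividing by $k/2$ and adding the contribution of $\mathcal E^c$, we obtain
$$\Theta\le kn\Big(1+C\sqrt\sigma\ln^2n+\frac1{\sigma^2k}+\frac Ck\Big).$$
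Both $\sqrt\sigma\ln^2n$ and $1/(\sigma^2k)$ equal $(k^{-1}\ln^8n)^{1/5}$. ∎

Since $\eta\le4(k^{-1}\ln^8n)^{1/5}$, Lemma 7 and (4) prove part 3 of Theorem 2.

## 10 Proof of Theorem 3

Condition on marks for which part 1 of Theorem 2 holds. Consider the matrices
$$\hat w_i\,(L^+)^{1/2}\chi_{g_i}\chi_{g_i}^T(L^+)^{1/2}.$$
They are independent, and their sum has mean $I$ on the range of $L$. Each is either deterministic or has norm at most $\tau_A(g_i)R_{g_i}\le1/m$. By (2), the overall probability of not obtaining an $\varepsilon$-sparsifier is at most
$$n^{-2}+2ne^{-\varepsilon^2m/(2+\varepsilon)}.$$

For the first claim take $m=9\varepsilon^{-2}\ln n$ and $k=\lceil64\ln n\,\ln\ln n\rceil$, and use part 2 of Theorem 2.

For the second claim take $m=(2+\varepsilon)\varepsilon^{-2}(\ln n+\ln\ln n)$ and $k=\lceil\ln^{8.5}n\rceil$. The failure probability is $O(1/\ln n)$. Since $m\ge\ln^9n$, we have $k=o(m)$, and part 3 of Theorem 2 gives $E|S(A)|\le(1+o(1))mn$. ∎

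## 11 Proof of Theorem 4

We show that under (3) the stored set reveals no more about a degree than a Poisson sample of the same size would. The first lemma is a standard property of path independence. The gamma distribution enters as it does in the theory of stopping sets [Z].

**Lemma 8.** *Suppose that $S$ satisfies (3) on a finite universe. Every nonempty family $\{A:S(A)=S_0\}$ has the form $\{A:S_0\subseteq A\subseteq K\}$.*

**Proof:** Taking $A=B$ in (3) gives $S(S_0)=S_0$. Hence the family is closed under unions, and it has a largest member $K$. If $S_0\subseteq A\subseteq K$, then
$$S(A)=S(S_0\cup A)=S(S_0\cup S(A))=S(S(K)\cup S(A))=S(K)=S_0.\qquad∎$$

*The random input.* Take $N$ disjoint groups of $M$ unit-weight records, where group $i$ consists of all possible records at vertex $i$. For multigraphs we use a star with $N=n-1$ leaves. For simple graphs we use a complete bipartite graph with $N=M=\lfloor n/2\rfloor$.

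Draw independent $p_i$ from the beta distribution with positive integer parameters $a,b$. Include each record of group $i$ independently with probability $p_i$. Let $D_i$ be the resulting degree, and let $o_i=p_i/(1-p_i)$.

We choose the parameters so that, outside an event of probability $1/(2n)$, correct estimates of the degrees give every $\ln o_i$ within an additive error $\varepsilon'\le1$.

- For multigraphs take $a=1$, then $b$ large, then $M$ large. This makes $\ln(D_i/M)-\ln o_i$ arbitrarily small in probability. So $\varepsilon'=\varepsilon+2\varepsilon^2$ works.
- For simple graphs take $a=b=\lceil C\ln n\rceil$. By Chernoff bounds, in the stated range of $\varepsilon$ all $p_i$ lie in $[1/4,3/4]$ and all $D_i$ lie within a factor $1\pm\varepsilon$ of $p_iM$, with the required probability. So $\varepsilon'=20\varepsilon$ works.

*The posterior.* Fix the randomness of the procedure and condition on $S(A)=S_0$. Let $s_i$ count the records of group $i$ in $S_0$, and let $u_i$ count those outside $K$. By Lemma 8 the likelihood is
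$$\prod_ip_i^{s_i}(1-p_i)^{u_i}.$$
Hence the $p_i$ are still independent, now with parameters $a+s_i$ and $b+u_i$. So $o_i$ is distributed as $\Gamma_{a+s_i}/\Gamma_{b+u_i}$, a ratio of independent gamma variables.

The variable $\ln(\Gamma_j/j)$ has density
$$\frac{j^je^{-j}}{(j-1)!}\,e^{-j(e^y-1-y)}\ \ge\ \frac{\sqrt j}{e}\exp\Big(-\frac{jy^2}2e^{|y|}\Big).$$
An interval of length $2\varepsilon'$ misses one of the half-lines $y>\varepsilon'$ and $y<-\varepsilon'$. Integrate the density over the first $j^{-1/2}$ units of that half-line. The probability of falling outside the interval is at least
$$f(j)=\exp\Big(-1-\tfrac12\big(\varepsilon'\sqrt j+1\big)^2e^{\varepsilon'+1/\sqrt j}\Big).$$
Conditioning on the denominator shows that any estimate of $\ln o_i$ errs by more than $\varepsilon'$ with probability at least $f(a+s_i)$. These errors are independent. So the hypothesis of the theorem gives numbers $s_i$ with $\sum_is_i\le s$ and
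$$\frac1{2n}\le\prod_i\big(1-f(a+s_i)\big),\qquad\text{hence}\qquad\sum_if(a+s_i)\le\ln(2n).\tag{9}$$

*The order of magnitude.* For large $n$, every $j\le\ln n/(10\varepsilon'^2)$ has $f(j)\ge n^{-1/2}$. By (9), fewer than half of the groups can have $a+s_i$ in this range. Thus
$$s\ge\frac N2\Big(\frac{\ln n}{10\varepsilon'^2}-a\Big).$$
In both constructions this is at least $c\,n\ln n/\varepsilon^2$ in the stated range of $\varepsilon$.

*The constant.* In the multigraph construction let $n\to\infty$ and $\varepsilon\to0$. Suppose that $s\le(2-\gamma)n\ln n/\varepsilon^2$ for a fixed $\gamma\in(0,1)$. By Markov's inequality, at least $\gamma N/5$ groups have
$$j=1+s_i\le(2-\gamma/2)\ln n/\varepsilon^2 .$$
Each of them has $f(j)\ge n^{-1+\gamma/4-o(1)}$. Indeed, for $j\ge\ln n$ the factor $e^{\varepsilon'+1/\sqrt j}$ is $1+o(1)$, and for $j<\ln n$ the whole exponent is $o(\ln n)$. The sum in (9) is then at least $n^{\gamma/4-o(1)}$, a contradiction. ∎
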